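# Noisy Tie-Breaking Forces Scrubbing in Real-time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent scrubs when its travel grows asymptotically faster than its state space. Sturtevant and Bulitko (2016) proved that LRTA* scrubs when edges have unit cost and ties are broken by a schema designed to backtrack. We ask whether a well-designed schema can prevent scrubbing if it occasionally slips. The schema may know the whole map, but every tied option must have probability at least a fixed $\varepsilon>0$. The answer is no. An agent that must climb past an open $d$-dimensional region of side $r$ travels $\Omega(r^{d+1/2})$ with overwhelming probability. The bound covers uniformly random tie-breaking, non-unit rational edge costs and, on cardinal grids, every fixed lookahead. On octile grids with diagonal cost $\sqrt2$ it becomes $\Omega(r^{7/3})$. When the way out is a corridor, we obtain the tight order $\Theta(r^{d+1})$.

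## 1. Introduction

Agents such as LRTA* (Korf, 1990) and LSS-LRTA* (Koenig & Sun, 2009) escape from a misleading region by raising its heuristic values, often revisiting the same states many times. Sturtevant and Bulitko (2016) showed that this can cost $\Omega(r^{d+1})$ moves in a space of $O(r^d)$ states. Their theorem needs unit costs, a lookahead of one and an unfavorable tie-breaking schema. They give scrub-free runs when any of these conditions is dropped, yet their experiments show scrubbing without them. They leave open whether less restrictive lower bounds exist.

This suggests a question about stability. Give the schema the entire map and unlimited computation, but let a coin make one decision in a million. Can the schema repair each slip at constant cost and so avoid scrubbing?

We show that it cannot. For every such noisy schema, the following hold with probability exponentially close to one.

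1. **Rooms.** Climbing past an open region of side $r$ costs $\Omega(r^{d+1/2})$ when costs and heuristic values are commensurable. In a square chamber of side $\Theta(n)$ with one door, this gives $\Omega(n^{5/2})$ for Manhattan distance and for octile distance with diagonal cost $1.5$. With diagonal cost $\sqrt2$ we get $\Omega(n^{7/3})$. Without noise, $O(n^2)$ moves suffice on the Manhattan version.
2. **Corridors.** If the way out is an uphill corridor, the full bound $\Omega(r^{d+1})$ of Sturtevant and Bulitko survives, and it is tight.
3. **The corner map.** On their corner map, where a fortunate agent walks straight out, noisy LRTA* makes $\Omega(n^{1/3})$ visits per visited state.

The first two results also hold for LSS-LRTA* when its expansion budget is noisy. On cardinal grids they hold for any fixed budget.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 proves the bounds. Section 5 extends them to fixed lookahead and to fixed operator orders, and Section 6 concludes.

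## 2. Problem Formulation

A *search problem* consists of a finite connected undirected graph $(S,E)$, a start $s_0$, a goal $s_g$ and an initial heuristic $h_0\ge0$ with $h_0(s_g)=0$. Degrees are at most $b$, edge costs $c(u,v)$ lie in $[1,c_{\max}]$, and $h_0$ is consistent (**Assumption 1**). We write $h^*(u,v)$ for the shortest-path cost and define

$$w(u,v)=c(u,v)+h_0(v)-h_0(u),\qquad w^*(u,v)=h^*(u,v)+h_0(v)-h_0(u).$$

We call $w(u,v)\ge0$ the *slack* of the directed edge $(u,v)$. An edge of zero slack is *downhill*. A path of downhill edges is a shortest path.

We assume that for some constants $A,q\ge1$ and all $K\ge1$, at most $AK^q$ numbers in $[0,K]$ are sums of slacks, with repetition allowed (**Assumption 2**). On a cardinal grid with Manhattan distance the slacks are $0$ and $2$, so $q=1$. On an octile grid with diagonal cost $\beta\in(1,2)$, they lie in a fixed finite subset of $\mathbb Z+\beta\mathbb Z$. A sum of size at most $K$ then has $O(K)$ nonzero terms. Hence $q=1$ works for rational $\beta$, and $q=2$ works for every $\beta$.

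**Algorithm 1: One episode of LSS-LRTA\* with lookahead $l$**

1. Choose a budget $m\in\{1,\dots,l\}$. Let $v_0=s_t$ and $f(u)=h^*(s_t,u)+h_t(u)$.
2. For $i=1,\dots,m$, select a state $v_i$ that minimizes $f$ among unselected states and directly follows a selected state on a shortest path from $s_t$. If $v_i=s_g$, set $m=i$ and stop selecting.
3. Let $C=\{v_0,\dots,v_{m-1}\}$. For $s\in C$ set $h_{t+1}(s)=\min_{u\notin C}\,[h^*(s,u)+h_t(u)]$. Other values are unchanged.
4. Travel to $s_{t+1}=v_m$ along the shortest path found in line 2.

Because the heuristic is consistent, line 2 describes the selections of A* and line 3 is the usual local update. The case $l=1$ is LRTA*. Let $T$ be the number of episodes until the goal is reached. The travel cost lies between $T$ and $lc_{\max}T$. The agent *scrubs systematically* on a family of problems if $T\in\omega(|S|)$.

The agent is *$\varepsilon$-noisy*: given the history, every sequence $(v_0,\dots,v_m)$ available in Algorithm 1 is played with probability at least $\varepsilon$ (**Assumption 3**). For LRTA* this says only that each tied neighbor has probability at least $\varepsilon$. Uniformly random choices qualify. So does any schema that defers to random choices with a fixed positive probability in each episode.

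A *room* of dimension $d$ and side $r$ is a set of non-goal states identified with $Q=\{0,\dots,r\}^d$. Within $Q$ we use the maximum norm and the coordinatewise order, and we write $\mathbf 1=(1,\dots,1)$. The *margin* of $x$ is $\min_i\min(x_i,r-x_i)$. For a fixed integer $a\ge1$ we require:

- **(R1)** $(x,x-e_i)$ is a downhill edge whenever both states are in $Q$.
- **(R2)** If $x$ has margin at least $a$, its neighbors lie in $Q$ within distance $a$ of $x$, and no other edge leaving $x$ is downhill.

With Manhattan distance, an obstacle-free cube in one orthant around the goal is a room with $a=1$. On an octile grid with the goal at the origin, $h_0(X,Y)=X+(\beta-1)Y$ for $X>Y>0$. An obstacle-free parallelogram there, with $e_1=(1,0)$ and $e_2=(1,1)$, is a room with $a=2$.

Throughout, $\kappa$ denotes a positive constant. It and all implied constants depend only on $a,b,c_{\max},d,l,q,A,\varepsilon$. Statements involving $r$ or $n$ are for sufficiently large values.

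## 3. Related Work

Quadratic upper bounds for LRTA* and matching worst-case examples are classical (Ishida & Korf, 1991; Koenig & Simmons, 1996). The closest work is that of Sturtevant and Bulitko (2014, 2016). We use three of their ideas: learning per episode is bounded, consistency spreads learning, and cuts identify states that must be raised. Their central step keeps the heuristic non-increasing along the agent's route. That property fails under random tie-breaking, so we need a different source of travel. Algorithms that change the movement rule itself (Hernández & Baier, 2012; Sharon, Felner, & Sturtevant, 2014) are outside our model.

On a unit-cost path with heuristic increments $\pm1$, LRTA* with uniform tie-breaking follows the rule of the lattice self-repelling walk of Tóth and Werner (1998). Their analysis is one-dimensional. Related two-dimensional walks have been studied numerically (Grassberger, 2017). Singh (2026) proves a shape theorem in higher dimensions for a walk that is biased only on first visits. We know of no earlier superlinear travel bound for randomized tie-breaking in open maps of dimension two or more.

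Slacks are the reduced costs of Edmonds and Karp (1972). The noise model is borrowed from Selten's (1975) trembling hand. Visits per visited state is a measure of scrubbing used by Huntley and Bulitko (2013).

## 4. Our Analysis

### 4.1 Intuition

Let $L_t=h_t-h_0$ be the learning so far. In a room, $L_t$ can only decrease in the uphill direction. Suppose its final values are of order $K$. Producing them takes about $r^dK$ episodes.

If $K$ is small, the room divides into terraces of width about $r/K$ on which $L_T$ is constant. The last update of a typical state attaches it to such a terrace, and at that moment the step onto the terrace is tied for best. A few slips take the agent into the terrace's interior. There every best move is downhill, so the agent slides across the terrace whatever the schema prefers. These slides cost about $r^d\cdot r/K$ in total. One of the two costs is at least $r^{d+1/2}$.

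Sections 4.2 to 4.4 make these steps precise, and Section 4.5 combines them. Three special cases follow.

### 4.2 Basic Properties of Learning

**Lemma 1.** The following hold in every run.

1. $L_t$ is non-decreasing in $t$, and $L_t(u)\le w^*(u,v)+L_t(v)$ for all $u,v$. In a room, $y\le x$ implies $L_t(y)\ge L_t(x)$.
2. Every value $L_t(s)$ is a sum of slacks.
3. If the agent traverses $(u,v)$ in episode $t$, then $L_{t+1}(u)=w(u,v)+L_{t+1}(v)$.
4. $\sum_sL_T(s)/(2l^2c_{\max})\le T\le h_0(s_0)+\sum_sL_T(s)$.

**Proof.** If $h_t$ is consistent, the formula in line 3 is also valid outside $C$. Thus $h_{t+1}$ is a minimum of consistent functions, each at least $h_t$. With (R1) this gives part 1. The same formula reads

$$L_{t+1}(s)=\min_{u\notin C}\,[w^*(s,u)+L_t(u)],\tag{1}$$

which gives part 2 by induction.

Since $v_m$ minimizes $f$ outside $C$,

$$h_{t+1}(s_t)=h^*(s_t,s_{t+1})+h_{t+1}(s_{t+1}).\tag{2}$$

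Every consistency inequality along the traveled path is therefore an equality, which is part 3.

An episode changes at most $l$ values. Each rises by at most $2lc_{\max}$, because some state outside $C$ is within $l$ edges. This gives the lower bound in part 4. Summing (2) shows that the travel cost is $h_0(s_0)+\sum_t[h_{t+1}(s_t)-h_t(s_t)]$, which gives the upper bound. Since $h_t(s)\le h^*(s,s_g)$ at all times, the partial sums also show that the run ends. $\square$

Within an episode we compare states by

$$F(u)=w^*(s_t,u)+L_t(u),$$

which differs from $f(u)$ by a constant. We also fix

$$R=al,\qquad P=(l+4)R,\qquad M=dR+1.$$

By (R2), a path of at most $l$ edges from a state of margin at least $R$ stays in the room, within distance $R$ of that state.

### 4.3 Sliding Across a Terrace

**Lemma 2 (Forced Slide).** Suppose $L_t$ equals $j$ on a box $[y,z]\subseteq Q$, and $y+R\mathbf 1\le s_t\le z-R\mathbf 1$. Then no available episode changes a heuristic value, and each satisfies $s_t-R\mathbf 1\le s_{t+1}\le s_t$.

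**Proof.** By Lemma 1, $F\ge j$ everywhere. The $l+1$ states $s_t,s_t-e_1,\dots,s_t-le_1$ attain this value, so every selected state does. Selected states lie in the box, and hence satisfy $w^*(s_t,v_i)=0$. The paths to them are downhill, so (R2) gives $v_i\le s_t$.

Given $s\in C$, let $u$ be the first state outside $C$ on the ray from $s$ in direction $-e_1$. It is within $l$ edges of $s_t$ and so lies in the box. Then (1) gives $L_{t+1}(s)\le L_t(u)=j$. $\square$

### 4.4 Slipping onto a Terrace

Fix an integer $k\ge P$. Let $x$ have margin at least $P$, and suppose $y=x-k\mathbf 1\in Q$. Time $t$ is an *opportunity at $x$* if some available episode would raise $L(x)$ from a smaller value to exactly $L_t(y)$. This is determined before episode $t$ is played.

**Lemma 3.** If $L_T(y)=L_T(x)>0$, then the last update that raises $x$ occurs at an opportunity at $x$.

**Proof.** Suppose it occurs in episode $t$. That episode changes values only within distance $2R<k$ of $x$. Therefore

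$$L_T(x)=L_{t+1}(x)\le L_{t+1}(y)=L_t(y)\le L_T(y),$$

and equality holds throughout. $\square$

**Lemma 4 (Slip).** Let $t$ be an opportunity at $x$, and let $j=L_t(y)$. With conditional probability at least $\varepsilon^M$, there are a time $t'\in(t,t+M]$ and a state $z\in Q$ such that

$$L_{t'}=j\text{ on }[y,z],\qquad x-P\mathbf 1\le s_{t'}\le z-R\mathbf 1.\tag{3}$$

**Proof.** It suffices to exhibit a sequence of at most $M$ available episodes leading to (3). All of them will select states within distance $3R+lR<P$ of $x$. Thus $L(y)$ remains $j$, and $L\le j$ at all these states by Lemma 1.

Let $(v_0,\dots,v_m)$ be an episode witnessing the opportunity. Let $C$ be its expanded set and $L'$ the learning it would produce. The set $C$ lies within distance $2R$ of $x$.

*Step 1: reach a state $z\in C$ with $L'(z)=j$ in at most one episode.* Take $z=x$, say $x=v_i$. If $i=0$, the agent is already there. Otherwise play $(v_0,\dots,v_i)$, which has budget $i$.

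*Step 2: the state $z$ is ready.* Call a state $s$ *ready* if at most $l$ states $u$ currently satisfy $w^*(s,u)+L(u)<j$. By (1) and $L'(z)=j$, we have $w^*(z,u)+L_t(u)\ge j$ for every $u\notin C$. Values never decrease and $|C|\le l$, so $z$ is ready. By Lemma 1, so is every state with $L=j$.

*Step 3: descend in any chosen direction.* Suppose the agent is at a ready state $s$, and fix a coordinate $i$. Use budget $l$ and make any valid selections $v_0,\dots,v_{l-1}$. They include every state with $F<j$.

Let $u$ be the first unselected state among $s-e_i,\dots,s-le_i$. It follows a selected state on a shortest path from $s$, and $F(u)=L(u)\le j$. Hence $F(u)=j$, and $u$ is a valid destination. The episode ending at $u$ sets $L(s)=j$, and $u$ is ready.

Starting from $z$, apply Step 3 exactly $R$ times in each coordinate. The first application gives $L(z)=j=L(y)$, so $L=j$ on $[y,z]$. The final position lies between $z-lR\mathbf 1$ and $z-R\mathbf 1$, which gives (3). $\square$

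We call an opportunity *successful* if (3) follows. The next lemma counts successes.

**Lemma 5.** Suppose certain times are marked, each on the basis of the history before it. Suppose each marked time succeeds with conditional probability at least $p$, and its success is determined within $M$ episodes. Scan the marked times in order, retaining the first and then each that is at least $M$ later than the last one retained. The probability that at least $N$ times are marked but at most $pN/(2M)$ retained times succeed is at most $e^{-pN/(8M)}$.

**Proof.** Let $\xi_i=1$ if the $i$th retained time succeeds or does not exist, and let $\xi_i=0$ otherwise. Given $\xi_1,\dots,\xi_{i-1}$, we have $\xi_i=1$ with probability at least $p$. The sum of the first $\lceil N/M\rceil$ variables therefore dominates a binomial variable. If $N$ times are marked, at least $\lceil N/M\rceil$ are retained. The Chernoff bound completes the proof. $\square$

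### 4.5 General Conditions for Systematic Scrubbing

A state is *raised* if $L_T>0$ there.

**Theorem 1.** There are constants $\kappa,\kappa'>0$ such that, for every room $Q$ and every $N\ge\kappa' r^{d-1}$,

$$\Pr\Big[\text{at least $N$ states of $Q$ are raised and }T\le\kappa N\,(N/r^{d-1})^{1/(q+1)}\Big]\le e^{-\kappa N}.$$

**Proof.** Partition $Q$ into diagonals parallel to $\mathbf 1$. There are at most $D=d(r+1)^{d-1}$ of them, and $L_T$ is non-increasing along each. Put

$$k=\Big\lfloor\Big(\frac{N}{3(A+2)D}\Big)^{1/(q+1)}\Big\rfloor.$$

For large $\kappa'$ we have $k\ge2P+2R$. It suffices to show that $T\in\Omega(Nk)$ whenever $N$ states are raised, outside an event of the stated probability.

Assign each raised state $x$ to the first of these classes that applies.

- (a) The margin of $x$ is below $P$, or $x-k\mathbf 1\notin Q$.
- (b) $L_T(x)>k$.
- (c) $L_T(x-k\mathbf 1)>L_T(x)$.
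- (d) $L_T(x-k\mathbf 1)=L_T(x)$.

Class (a) has at most $k+P\le2k$ states per diagonal. The states of a diagonal that share a value form an interval, and only its first $k$ states can be in class (c). By Lemma 1 and Assumption 2, class (c) involves at most $Ak^q$ values. Classes (a) and (c) together thus contain at most $D(A+2)k^{q+1}\le N/3$ states.

If class (b) has at least $N/3$ states, Lemma 1 gives $T\ge Nk/(6l^2c_{\max})$.

Otherwise class (d) has at least $N/3$ states. An episode raises at most $l$ states, so by Lemma 3 at least $N/(3l)$ times are opportunities. Mark all opportunities, and apply Lemmas 4 and 5 with $p=\varepsilon^M$. Outside an event of probability $e^{-pN/(24lM)}$, at least $pN/(6lM)$ retained times succeed.

After each success, (3) lets us apply Lemma 2 to

$$\lfloor(k-P)/R\rfloor\ge k/(2R)$$

consecutive episodes starting at $t'$. No available episode changes a value at these times, so none of them is an opportunity. The next retained time is at least $t'$, and must therefore come after the slide. The slides are thus disjoint, and $T\ge pNk/(12lMR)$. $\square$

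Call a room *blocking* if every path from $s_0$ to $s_g$ uses an edge $(u,v)$ of positive slack such that a downhill path, possibly empty, leads from $u$ to the top corner $r\mathbf 1$.

**Corollary 1 (Systematic Scrubbing).** If the problem has a blocking room of dimension $d$ and side $r$, then with probability at least $1-e^{-\kappa r^d}$,

$$T\ge\kappa\,r^{\,d+1/(q+1)}.$$

On a family of such problems with $|S|\in O(r^d)$, every $\varepsilon$-noisy agent therefore scrubs systematically with probability tending to one.

**Proof.** The agent traverses such an edge $(u,v)$. By Lemma 1, $u$ is raised, hence so is the top corner, and hence so is all of $Q$. Apply Theorem 1 with $N=r^d$. $\square$

### 4.6 Special Case: A Chamber with One Door

Take the grid $\{0,\dots,2n\}^2$ with the goal at the origin. Block the boundary of the square $[1,2n-1]^2$, except for a door at $(2n-1,n)$. The agent starts inside.

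Every path to the goal steps into the door from a cell $(2n-2,Y)$ with $|Y-n|\le1$, and this step has positive slack.

- With cardinal moves $Y=n$, and $[2,n]^2$ is a blocking room.
- With octile moves, take the parallelogram with bottom corner $(3,2)$ and side $n-4$. Its top corner $(2n-5,n-2)$ is three downhill steps from each of the three cells, so it is blocking.

Corollary 1 gives $T\in\Omega(n^{5/2})$ for Manhattan distance and for rational $\beta$. It gives $T\in\Omega(n^{7/3})$ for $\beta=\sqrt2$.

The noise is essential. Consider LRTA* with Manhattan distance, starting at $(2,2)$. It can process the rows $Y=2,\dots,n$ in turn, walking right along each. At each cell all neighbors are tied, and the cell rises by $2$. At the end of a row below $n$, the agent steps up and slides to the left wall without learning. At the end of row $n$ it passes through the door and walks downhill to the goal. This run takes $O(n^2)$ moves.

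### 4.7 Special Case: Corridors

A *corridor* is a one-dimensional room $\{0,\dots,r\}$ with $a=1$ and two further properties. Every path from $s_0$ to $s_g$ uses $(r-1,r)$, and every path from a corridor state $i<r$ to $s_g$ uses $(i,i+1)$. An agent that slips in a corridor has to climb back through the terrace, which destroys it.

**Theorem 2.** Let $q=1$. There is a constant $\delta>0$ such that, in any corridor, $L_T(0)>\delta r$ with probability at least $1-e^{-\kappa r}$.

**Proof.** The agent traverses $(r-1,r)$, so states $0,\dots,r-1$ are raised. If $L_T(0)\le\delta r$, then the restriction of $L_T$ to them is a non-increasing function $\Gamma$ whose values are sums of slacks in $(0,\delta r]$. There are at most

$$\binom{r+\lfloor A\delta r\rfloor}{r}\le e^{\eta(\delta)r}$$

such functions, where $\eta(\delta)\to0$ as $\delta\to0$.

Fix one $\Gamma$ and take $k=P$. Call $x\in[P,r-P]$ *flat* if $\Gamma(x-P)=\Gamma(x)$. Each value of $\Gamma$ accounts for at most $P$ non-flat states in this range. For small $\delta$, at least $r/2$ states are therefore flat.

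Mark time $t$ if it is an opportunity at a flat $x$ with $L_t(x-P)=\Gamma(x)$, and judge its success at the least such $x$. If the final profile is $\Gamma$, then Lemma 3 supplies at least $r/(2l)$ marked times.

Suppose a marked time succeeds. By (3), the agent reaches a corridor state $s\ge x-P$ with $L(s+1)=\Gamma(x)$. It must later traverse $(s,s+1)$, which has positive slack. Lemma 1 then gives

$$L_T(x-P)\ge L_T(s)>\Gamma(x)=\Gamma(x-P),$$

so the final profile is not $\Gamma$.

By Lemma 5, the profile $\Gamma$ has probability at most $\exp(-\varepsilon^Mr/(16lM))$. Choose $\delta$ with $\eta(\delta)<\varepsilon^M/(32lM)$ and sum over $\Gamma$. $\square$

**Corollary 2.** Let $q=1$, and let the problem have a corridor of length $r$. Suppose $\Omega(\rho^d)$ states lie within cost $\rho$ of its state $0$, for all $1\le\rho\le r$. Suppose also that $|S|\in O(r^d)$ and the diameter is $O(r)$. Then $T\in\Theta(r^{d+1})$ with probability at least $1-e^{-\kappa r}$, with implied constants that also depend on those in the hypotheses.

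**Proof.** By Lemma 1 and Theorem 2, $L_T(s)\ge\delta r-2h^*(0,s)$. Summing over the states within cost $\delta r/4$ gives total learning $\Omega(r^{d+1})$. Every $L_T(s)$ is at most the diameter, so the total is also $O(r^{d+1})$. Now apply part 4 of Lemma 1. $\square$

### 4.8 Special Case: The Corner Map

The corner map is the cardinal grid $\{0,\dots,n-1\}^2$ with Manhattan distance to the goal $(0,0)$. The cells $(1,i)$ and $(i,1)$ are blocked for $1\le i\le n-2$, and the agent starts at $(2,2)$. With fortunate ties, LRTA* follows a wall and reaches the goal in $O(n)$ moves without a revisit. No large room is blocking, so Corollary 1 does not apply.

**Theorem 3.** Let $V$ be the set of states visited by $\varepsilon$-noisy LRTA* on the corner map. With probability at least $1-e^{-\kappa n}$, both $T\ge\kappa n^2$ and $T\ge\kappa n^{1/3}|V|$.

**Proof.** Let $t^*$ be the first time the agent is in the last row or column. By symmetry and a union bound, it suffices to treat the event that it is then in the last column. Put

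$$G_t(i)=\sum_{Y=2}^{n-2}L_t(i,Y)\qquad(2\le i\le n-2).$$

This is non-increasing in $i$, and $G_{t^*}(n-2)>0$.

Fix a small $\delta>0$ and a non-increasing integer function $\Gamma$ on $[\lceil n/2\rceil,n-2]$ with values in $(0,\delta n]$. At least $n/3$ columns satisfy $\Gamma(i-1)=\Gamma(i)$. Mark a time $t<t^*$ if the agent is in such a column $i$ and its update raises $G(i)$ to $\Gamma(i)$.

Adjacent heuristic values always differ by exactly one, so all neighbors are tied whenever a value rises. At a marked time the agent therefore steps into column $i-1$ with probability at least $\varepsilon$. If it does, it must cross back into column $i$ before $t^*$. By Lemma 1, that crossing leaves $G(i-1)>G(i)\ge\Gamma(i-1)$.

Thus $G_{t^*}=\Gamma$ requires at least $n/3$ marked times with no such step, which has probability at most $(1-\varepsilon)^{n/3}$. Summing over $\Gamma$ as in Theorem 2 shows that $G_{t^*}(\lceil n/2\rceil)>\delta n$ outside an event of probability $e^{-\kappa n}$. All earlier columns have at least as much learning, so $T\in\Omega(n^2)$.

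For the second bound, let $U$ be the set of raised states in the room $Q=[2,n-1]^2$. Every visited $x\in Q$ either lies in the first row or column of $Q$ or has $x-\mathbf 1\in U$. Indeed, this holds at the start and at both entrances of $Q$. Downhill moves preserve it because $U$ is closed downward. An uphill move leaves a raised state behind, so it holds after such a move as well. Hence $|V|\le|U|+O(n)$.

If $|U|<n^{5/3}$, the first bound gives $T/|V|\in\Omega(n^{1/3})$. Otherwise apply Theorem 1, with a union bound over the integers $N\ge n^{5/3}$. It gives $T\in\Omega(|U|\sqrt{|U|/n})$, and again $T/|V|\in\Omega(n^{1/3})$. $\square$

## 5. Generalizing the Theory

### 5.1 Fixed Lookahead

For $l>1$, Assumption 3 puts noise in the budget as well as in the ties. On cardinal grids, noise in the ties is enough.

**Theorem 4.** Consider a unit-cost cardinal grid with Manhattan distance, and rooms that are axis-parallel cubes or straight corridors. Suppose the budget is always $l$, and every sequence available with this budget has conditional probability at least $\varepsilon$. Then Theorems 1 and 2 and Corollaries 1 and 2 still hold.

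**Proof.** A budget below $l$ was used only in Step 1 of Lemma 4. We keep its notation, with $m=l$. We need a state $z\in C$ with $L'(z)=j$ that is either $s_t$ or the destination of an episode with budget $l$.

Let $\varphi=F(v_l)=L'(s_t)\le j$. If $\varphi=j$, take $z=s_t$. Otherwise $L'(s_t)<L'(x)$, so monotonicity gives a coordinate $i$ with $x_i<(s_t)_i$.

Follow the ray from $x$ in direction $-e_i$ to its first state $z'\notin C$, and let $z=z'+e_i\in C$. Both states lie in $[y,x]$, so $L'(z)=j$ and $L_t(z')=L'(z')=j$. Thus

$$F(z)\le\varphi<j\le F(z')\le F(z)+2.$$

All slacks are even, and hence so are all values of $F$. It follows that $F(z)=\varphi$. We now show that the selection of $z$ can be postponed to the last position.

First, each $u\in\{v_0,\dots,v_l\}\setminus\{z\}$ has a shortest path from $s_t$ that avoids $z$. If $u$ and $s_t$ differ in two or more coordinates, changing those coordinates in increasing and in decreasing order gives two internally disjoint shortest paths. One of them avoids $z$. Otherwise the path is straight. If it passed through $z$, its direction would be $-e_i$, so it would contain $z'$. That would give $F(u)\ge F(z')>\varphi$, a contradiction.

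Now begin with the selections that precede $z$ in the witnessing episode. They include every state with $F<\varphi$. While fewer than $l$ states are selected, one of the $l$ states $u$ above is unselected. Select the first unselected state on its path avoiding $z$. This is valid, because $F$ is non-decreasing along shortest paths and $F(u)\le\varphi$. When $l$ states have been selected, select $z$ as the destination. $\square$

### 5.2 Fixed Operator Orders

Implementations often break ties by the order in which moves are generated. Such an order can have the same effect as noise.

**Proposition 1.** Suppose LRTA* takes the move $-e_1$ in the room whenever that move is tied for best. Then the travel bounds of Theorem 1 and Corollary 1 hold in every run, without Assumption 3.

**Proof.** Only class (d) in Theorem 1 needs a new argument. After the last update of such a state $x$, the learning is constant on $[x-k\mathbf 1,x]$. The move to $x-e_1$ is therefore tied for best in that episode. The agent takes it and continues to $x-ke_1$, playing $k-1$ episodes without learning. Each such stretch begins immediately after a different update, so the stretches are disjoint. $\square$

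In particular, every fixed order of the four cardinal moves incurs $\Omega(n^{5/2})$ travel on some rotation of the chamber in Section 4.6.

### 5.3 Discussion

Our bounds do not conflict with the scrub-free chains in Section 5 of Sturtevant and Bulitko (2016). In those examples the heuristic climbs more slowly than the path cost, so the climb contains no long room. Manhattan and octile distance are exact in open space, and open space therefore supplies rooms.

Three limitations remain.

- For open rooms we prove the exponent $d+1/2$, not $d+1$. The travel in the Manhattan chamber lies between $\Omega(n^{5/2})$ and $O(n^3)$, and we do not determine it.
- On the corner map we prove polynomially many visits per visited state, but not $T\in\omega(n^2)$.
- With both octile costs and $l>1$, our proof needs noise in the budget.

## 6. Conclusions

Scrubbing does not depend on an unfavorable tie-breaking schema, on unit edge costs or on a lookahead of one. In a blocking room, an agent that learns a great deal pays for the updates. An agent that learns little leaves wide terraces, and any fixed rate of slips sends it sliding across them. Either way, its travel exceeds the size of the room by a polynomial factor, even if its schema knows the map.

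The main remaining question is whether the exponent in open rooms is $d+1$ for uniformly random ties, and whether a carefully designed noisy schema can achieve a smaller one.
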